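# Maintaining Cost based Arc Consistency for Global Cardinality Constraints down a Branch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a global cardinality constraint with costs (costgcc) with $n$ variables, $d$ values and a value network of $m$ arcs, and let $k=\min(n,d)$. Given an optimal flow, Régin's algorithm achieves arc consistency with $O(k)$ shortest path computations. It may have to be run $\Theta(m)$ times down one branch of a search tree. We bound the cost of the whole branch, for polynomially bounded integer costs, in terms of the initial slack $g$ between the cost bound and the optimum. Arc consistency can be maintained under any sequence of value deletions and decreases of the bound in total deterministic time $(g+1)k\,m^{1+o(1)}$. Up to a factor $m^{o(1)}$, this is the bound for $g+1$ runs of Régin's algorithm. An elementary randomized version takes expected time $O((g+1)nm\log^3 m)$, provided the search does not look at its random choices. A reduction from clique detection shows that the factor $g$ is needed for slacks up to the average domain size, unless the combinatorial clique hypothesis fails or non-combinatorial methods are used.

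**Keywords:** global constraint, cardinality constraint with costs, arc consistency, incremental filtering, minimum cost flow

## 1. Introduction

A constraint solver calls the same filtering algorithm many times, on domains that shrink a little between calls. A natural measure of such an algorithm is therefore its total time down a branch of the search tree (see for instance [4]). We study this measure for the costgcc. This constraint bounds how often each value is taken, and requires the total cost of the assignment to be at most $H$.

For example, Ann, Ben and Cleo must cover the shifts Early, Late and Night, one each. The pairs (Ann, Night) and (Cleo, Early) cost 1, the others cost 0, and $H=1$. Every pair belongs to a solution. Suppose that another constraint deletes (Ben, Early). The optimum is still 0, but (Ann, Night) must now be removed, since it forces (Cleo, Early). Moreover, if the stored optimal assignment used (Ben, Early), it must be replaced, and this reverses arcs of the graph in which the filtering is done.

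Régin [13] showed that, given an optimal flow, arc consistency can be achieved in time $O(|\Delta|S)$. Here $\Delta$ is the set of values used by the flow, so $|\Delta|\le k$, and $S=\Omega(m)$ is the time of a single-source shortest path computation. His algorithm repairs the flow incrementally but computes the distances afresh. Over $m$ successive deletions this gives $O(mkS)$.

Schmied and Régin [16] avoid many of these computations in practice by using landmarks, with the same worst case. Claus et al. [7] obtain arc consistency from $n$ linear programs. The recent subcubic algorithms for all-pairs shortest paths [2, 3] reduce one call to $O(m+|\Delta|^{2.994})$, as we explain in Section 6.1. We know of no earlier bound for a branch that improves on repeating a static algorithm.

Let $g$ be the difference between $H$ and the optimum at the start of the branch. For polynomially bounded integer costs, our main result (Theorem 2) maintains exact arc consistency down the branch in deterministic time $(g+1)k\,m^{1+o(1)}$. It also gives a randomized algorithm with expected time $O((g+1)nm\log^3m)$, for searches that do not depend on its random bits. For large slack, a direct application of a flow theorem of van den Brand et al. [5] gives $m^{2+o(1)}$ when $H$ is decreased $O(m)$ times. For a weighted alldiff with $n$ variables, $n$ values and $\Theta(n^2)$ deletions, the bounds compare as follows.

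| Method | Time for the branch |
|---|---|
| Repeating the algorithm of [13] or [16] | $O(n^5)$ |
| Repeating subcubic shortest paths [3] | $O(n^{4.994})$ |
| Property 1, any slack | $n^{4+o(1)}$ |
| Theorem 2 | $(g+1)\,n^{3+o(1)}$ |

For $g\le n^{1-\varepsilon}$, the last bound is lower than what repeating even a linear-time static algorithm would give. Theorem 3 gives evidence that the last two rows cannot be improved polynomially for $1\le g\le n$ without fast matrix multiplication.

The difficulty is that a residual graph gains arcs as well as losing them, so algorithms for shortest paths under deletions do not apply to it. We work instead with quantities that do not depend on the choice of an optimal flow.

Sections 2 and 3 give the background on constraints and flows. Section 4 maintains consistency, together with a decomposition of the optimal flows. Section 5 derives arc consistency from it. Section 6 discusses single calls, the lower bound and backtracking.

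## 2. CSP

Let $X$ be a set of $n$ variables with nonempty finite domains $D(x)$. Let $V$ be the union of the initial domains, and $d=|V|$. A **solution** of a constraint is an assignment of values from the current domains that satisfies it. The constraint is **consistent** if it has a solution. A value $(x,a)$ is **consistent** if some solution has $x=a$. Achieving **arc consistency** means removing exactly the inconsistent values.

### 2.1. Global cardinality constraints with costs

**Definition 1** *Given integers $0\le l_a\le u_a\le n$ for $a\in V$, integers $cost(x,a)$ and an integer $H$, the constraint $costgcc(X,l,u,cost,H)$ requires that each $a\in V$ be taken between $l_a$ and $u_a$ times, and that the costs of the chosen values sum to at most $H$.*

The **weighted alldiff** is the case $l_a=0$, $u_a=1$.

### 2.2. Branches

**Definition 2** *A **branch** is a sequence of events, revealed one at a time. An event deletes a value from a domain or replaces $H$ by a smaller integer. An algorithm **maintains arc consistency** if, initially and after each event, it removes the inconsistent values or reports that the constraint is inconsistent. Such a report ends the branch.*

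An instantiation is a sequence of deletions. A value removed by the filtering algorithm itself belongs to no solution, then or later, so keeping it in the data structures does not alter the set of solutions. We do keep it. From now on, "deletion" refers only to events.

## 3. Flows

### 3.1. Preliminaries

The facts of this subsection are classical [1]. A **network** has integer bounds $l_e\le u_e$ and an integer cost $c_e$ on each arc, and an integer supply $\beta(v)$ at each node. A **flow** is an integer vector $f$ within the bounds whose net outflow at each node $v$ is $\beta(v)$. It is **optimal** if it has the minimum cost, denoted by $opt$.

For an arc $e=(i,j)$, the **residual graph** $R(f)$ contains $(i,j)$ with cost $c_e$ and capacity $u_e-f_e$, and $(j,i)$ with cost $-c_e$ and capacity $f_e-l_e$. Arcs of capacity zero are omitted.

A **potential** is an integer function $\pi$ on the nodes. The **reduced cost** $c^\pi_{ij}$ of an arc or residual arc $(i,j)$ is its cost plus $\pi(i)-\pi(j)$. We call $\pi$ **optimal** if, for some flow $f$, all arcs of $R(f)$ have nonnegative reduced cost. The optimal flows are then exactly the flows that are at the lower bound where $c^\pi_e>0$ and at the upper bound where $c^\pi_e<0$. In particular, all of them have nonnegative residual reduced costs.

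**Definition 3** *For nodes $p,q$, a **$(p,q)$-flow** is a flow for the supplies $\beta+\mathbf 1_p-\mathbf 1_q$. Its minimum cost is $\Phi(p,q)$, which is $\infty$ if there is none. Given an optimal potential $\pi$, we put*
$$\delta(p,q)=\Phi(p,q)-opt+\pi(p)-\pi(q).$$

**Lemma 1** *For every optimal flow $f$, $\delta(p,q)$ is the distance from $p$ to $q$ in $R(f)$ under the reduced costs. Sending one unit along a shortest simple path gives a $(p,q)$-flow of minimum cost.*

**proof:** Sending one unit along a simple residual path from $p$ to $q$ gives a $(p,q)$-flow. Conversely, a $(p,q)$-flow differs from $f$ by such a path and by residual cycles, whose costs are nonnegative. Passing to reduced costs adds $\pi(p)-\pi(q)$ to the length of the path. ⊙

Thus $\delta$ does not depend on $f$. Note also that deleting an arc of lower bound 0 never decreases $\Phi$.

### 3.2. Flow algorithms

Our deterministic algorithms use the following result.

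**Theorem 1** ([6] and [5, Theorem 1.6]) *Consider a network with $m$ arcs, lower bounds 0, and capacities, costs and supplies of absolute value $m^{O(1)}$.*

*(a) An optimal flow can be computed deterministically in time $m^{1+o(1)}$.*

*(b) Given a threshold, a deterministic algorithm reports after each arc deletion or cost increase whether there is a flow of cost at most the threshold. Its total time for $Q$ updates is $(m+Q)m^{o(1)}$.*

Nonzero lower bounds are removed by subtracting them from the flow and adjusting the supplies. Networks with fewer than $m$ arcs are padded with dummy arcs.

### 3.3. Incrementality

The next lemma is the usual repair step, with a bound on the change of potential.

**Lemma 2** *Let $f$ and $\pi$ be optimal, and delete an arc $e=(b,y)$ with bounds $[0,1]$. One run of Dijkstra's algorithm either shows that no flow remains, or gives an optimal flow $f'$ and an optimal potential $\pi'$ of the new network. If $opt$ grows by $\eta$, then $0\le\pi'-\pi\le\eta$. The potential $\pi'$ does not depend on the choice of $f$.*

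**proof:** If $f_e=0$, keep $f$ and $\pi$. Otherwise compute $\delta(b,\cdot)$ and put $\theta=\delta(b,y)$. A flow avoiding $e$ differs from $f$ by residual cycles, one of which contains $(y,b)$. Hence there is none if $\theta=\infty$.

If $\theta<\infty$, obtain $f'$ by sending one unit along a shortest simple path from $b$ to $y$ and back through $(y,b)$. Put
$$\pi'(v)=\pi(v)+\min(\delta(b,v),\theta).$$
By the triangle inequality, the arcs of $R(f)$ keep nonnegative reduced costs. The arcs of the path get reduced cost 0, and so do their reverses. Hence $f'$ and $\pi'$ are optimal once $e$ is removed.

Finally, $\eta=\theta+c^\pi_{yb}\ge\theta$. If $\eta=0$, then $\pi'=\pi$ in all cases. If $\eta>0$, every optimal $f$ uses $e$, and the formula for $\pi'$ does not involve $f$. ⊙

## 4. Consistency down a branch

**Definition 4** *The **value network** $N$ of a costgcc has nodes $\{s\}\cup V\cup X$. It has an arc $(s,a)$ with bounds $[l_a,u_a]$ and cost 0 for each $a\in V$. It has an **assignment arc** $(a,x)$ with bounds $[0,1]$ and cost $cost(x,a)$ for each $a\in D(x)$. The supply is $n$ at $s$, $-1$ at each variable and 0 at each value.*

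This is the network of [13], with its sink replaced by supplies. Its flows of cost at most $H$ correspond to the solutions.

Let $m\ge n+d$ be the initial number of arcs, $\deg(v)$ the initial degree of a node $v$, and $k=\min(n,d)$. **Throughout, the costs and $H$ have absolute value $m^{O(1)}$.** We assume that the constraint is initially consistent, and call the initial value $g\ge0$ of $H-opt$ the **slack**.

### 4.1. Phases and blocks

A **phase** is a maximal part of the branch during which $opt$ is constant and at most $H$. There are at most $g+1$ phases, and at most $g+1$ decreases of $H$. The potential $\pi$ is fixed during a phase, and is changed between phases by Lemma 2.

Fix a phase. An arc is **tight** if its reduced cost is 0. For an optimal flow $f$, let $R^0(f)$ be the graph of residual arcs of reduced cost 0.

**Definition 5** *Two nodes $p,q$ are in the same **block** if $\delta(p,q)=\delta(q,p)=0$. An arc is **free** if it is tight and its ends are in the same block. Otherwise it is **frozen**. A **link** is a residual arc between two different blocks.*

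By Lemma 1, the blocks are the strongly connected components of $R^0(f)$, for any optimal $f$.

**Lemma 3** *During a phase, blocks can only split. A frozen arc has the same value in all optimal flows, and keeps that value until it is deleted or the phase ends. Hence the links do not depend on the optimal flow. The links of reduced cost 0 form no cycle on the blocks.*

**proof:** Since $opt$ and $\pi$ are fixed, $\delta$ can only increase, so blocks can only split. Two optimal flows $f,f'$ differ by cycles of $R^0(f)$, and these use only free arcs. The set of optimal flows shrinks during the phase, so a frozen value never changes. The last claim holds because the blocks are the strongly connected components of $R^0(f)$. ⊙

We will maintain the blocks and the frozen values. Let $W$ be the smaller of the sets $V$ and $X\cup\{s\}$. Then $|W|\le k+1$, and every arc has exactly one end in $W$.

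**Definition 6** *A deletion is **major** if it ends the phase or separates two nodes of $W$ that were in the same block. Otherwise it is **minor**.*

A phase has at most $|W|$ major deletions, so we can afford to recompute the blocks after each of them. Minor deletions can be handled without knowing a flow.

**Lemma 4** *Given an optimal flow and $O(m)$ preprocessing time, the blocks and frozen values can be maintained through any sequence of deletions known to be minor in total time $O(m)$.*

**proof:** For $v\notin W$, let $out(v)$ and $in(v)$ be the total residual capacities leaving and entering $v$ that come from free arcs. The net outflow of $v$ on the free arcs is determined by $\beta(v)$ and the frozen values. So these two numbers are the same for all optimal flows. We store them.

Let the deletion of $e$ be minor, and reason with an optimal flow $f$ such that $f_e=0$. If $e$ is frozen, $R^0(f)$ loses no arc inside a block, and no block changes.

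Otherwise, let $K$ be the block containing $e$, and $z$ the end of $e$ outside $W$. Decrease $out(z)$ or $in(z)$ by one, according to the direction of $e$. The nonempty set $K\cap W$ stays within one block, because the deletion is minor. A node of $K\setminus W$ with both counters positive has an arc of $R^0(f)$ to $K\cap W$ and one from $K\cap W$, so it stays in that block. This covers every node of $K\setminus W$ except possibly $z$.

If a counter of $z$ is now 0, then $z$ lies on no cycle of $R^0(f)$ and becomes a block by itself. Each of its formerly free arcs is at the bound that makes its contribution to that counter zero. We record these values in time $O(\deg(z))$. This happens at most once for each $z$, and affects no other counter. ⊙

It remains to recognize the major deletions. A **monitor** is a procedure that tells whether each deletion is major and, if it is, supplies an optimal flow of the network as it was just before the deletion.

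### 4.2. A deterministic monitor

We express connectivity as feasibility by perturbing the supplies, as in the theory of strongly feasible trees [8, 1]. For a graph whose arcs keep their orientation, connectivity under deletions is obtained from flow techniques in [5].

**Proposition 1** *There is a deterministic monitor that takes time $k\,m^{1+o(1)}$ per phase.*

**proof:** The monitor restarts at the beginning of the phase and after each major deletion. At a restart, let $F$ be the network of free arcs. Move the frozen values and the lower bounds into its supplies $\beta_F$. The flows of $F$ then correspond to the optimal flows of $N$.

Choose a root $r_K\in K\cap W$ in each block $K$ that meets $W$. In this proof, $K$ always denotes a block at the time of the restart. Put
$$M=|W|,\qquad \sigma=\sum_K\ \sum_{v\in K\cap W}(\mathbf 1_{r_K}-\mathbf 1_v).$$
Let $F^+$ and $F^-$ be copies of $F$ with capacities multiplied by $M$, with zero costs, and with supplies $M\beta_F+\sigma$ and $M\beta_F-\sigma$. Deletions of arcs of $F$ are passed on to both copies.

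Deleting an arc outside $F$ whose frozen value is 1 is major. Suppose that no such deletion has occurred. For an optimal flow $f$, a path of $R^0(f)$ between two nodes of $K$ stays in $K$, because it was already such a path at the restart. Hence no major deletion has occurred since the restart if and only if:

$(*)$ the current $F$ has a flow whose residual graph connects every ordered pair of nodes of $K\cap W$, for every $K$.

We claim that $(*)$ holds if and only if both $F^+$ and $F^-$ have a flow.

Let $f$ satisfy $(*)$. Every residual arc of $Mf$ has capacity at least $M$. So we can send one unit along a simple path from $r_K$ to each $v\in K\cap W$, since there are at most $M$ such paths in all. This gives a flow of $F^+$. Paths towards the roots give a flow of $F^-$.

Conversely, for a set $U$ of nodes, let $\kappa(U)$ be the capacity of the arcs of $F$ leaving $U$, minus $\beta_F(U)$. If both copies have a flow, then
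$$M\kappa(U)\ge|\sigma(U)|\quad\text{for all }U.$$
In particular $\kappa\ge0$, so $F$ has a flow $f$ by the max-flow min-cut theorem. Moreover, $\kappa(U)$ is the residual capacity of $f$ leaving $U$.

Take $p\in K\cap W$, and let $U\subseteq K$ be the set reachable from $p$ in the residual graph. Then $\kappa(U)=0$, so $\sigma(U)=0$. If $r_K\notin U$, we would have $\sigma(U)=-|U\cap W|<0$. So $r_K\in U$, and $0=\sigma(U)=|K\cap W|-|U\cap W|$. Thus $U$ contains $K\cap W$, which proves the claim.

We test both copies with Theorem 1(b). At a major deletion, Theorem 1(a) supplies the required flow. A phase has at most $|W|$ restarts, and the work from one to the next is $m^{1+o(1)}$. ⊙

### 4.3. An elementary randomized monitor

Theorem 1 rests on heavy machinery. We can avoid it by keeping an explicit optimal flow, chosen at random so that few deletions touch it.

We assume that the search chooses its events from the domains, without access to the random bits of the algorithm. The arc consistent domains are unique, so the sequence of events can then be regarded as fixed. By Lemma 2, the phases, potentials and blocks are fixed as well.

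In a phase, let $Z$ be the network $N$ in which each non-tight arc has both bounds set to its frozen value. The flows of $Z$ are the optimal flows of $N$, and the residual graph of $f$ in $Z$ is $R^0(f)$.

At the start of the phase, give the assignment arcs independent integer **weights** $w_e\ge0$ with $\Pr(w_e\ge j)=2^{-j}$. The weight of a flow $f$ is $\sum_e w_ef_e$. We say that the deletion of $e$ **hits** the pair $(p,q)$ if, just before it, some $(p,q)$-flow of $Z$ of maximum weight uses $e$. The case $p=q$ concerns ordinary flows.

The next proof uses memorylessness much as in the analysis of the perturbed leader by Kalai and Vempala [10].

**Lemma 5** *For every pair $(p,q)$, the expected number of hits in a phase is $O(n\log m)$.*

**proof:** Let $e_1,e_2,\dots$ be the deletions of the phase. Let $\mathcal F_i$ be the set of $(p,q)$-flows of the initial $Z$ that avoid $e_1,\dots,e_i$, and let $\mu_i$ be their maximum weight. There is no hit at step $i$ if $\mathcal F_i=\mathcal F_{i-1}$. The set becomes empty at most once.

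For any other step, condition on all weights except $w=w_{e_i}$. This fixes $\mu_i$, and $\mu_{i-1}=\max(\mu_i,A+w)$ for a fixed integer $A$. A hit occurs exactly when $w\ge\mu_i-A$. Given this event, $w-(\mu_i-A)$ has mean at least 1, because $w$ is memoryless and has mean 1. Therefore
$$\Pr(\text{hit at step }i)\le E[\mu_{i-1}-\mu_i].$$
Summing over $i$, the expected number of hits is at most $1+E[\mu_0]$. A $(p,q)$-flow uses at most $n+1$ assignment arcs, and
$$E[\max_e w_e]\le\sum_{j\ge1}\min(1,m2^{-j})\le\log_2m+2.\qquad\odot$$

We combine this lemma with random roots, as in Roditty and Zwick [14], and with local repair of shortest path trees, as in Ramalingam and Reps [12].

**Proposition 2** *Under the above assumption on the events, there is a monitor that is always correct and takes expected time $O(nm\log^3m)$ per phase.*

**proof:** We keep a flow $f$ of $Z$ of maximum weight. This is an optimal flow for the costs $-w$, which we call lengths. We also keep an optimal potential for these lengths, so that Dijkstra's algorithm applies in $R^0(f)$.

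Initially, both are found by successive shortest paths. Adding a constant to all assignment arcs makes the lengths nonnegative, and $O(n)$ augmentations suffice because the lower bounds sum to at most $2n$. This takes time $O(nm\log m)$.

At the start of the phase we also draw a uniformly random order of $W$, independent of the weights. The **root** of a block that meets $W$ is its first node of $W$ in this order. A **rebuild** computes the blocks and, in each block with a root, a shortest path tree from the root and one towards the root, for the lengths. It takes time $O(m\log m)$. We begin with a rebuild, and treat the deletion of $e$ as follows.

- If $f_e=1$, use Lemma 2 in $N$ to decide whether the phase ends. If it does not, use Lemma 2 in $Z$ to repair $f$ and its potential, and rebuild. The new blocks tell whether the deletion is major.
- If $f_e=0$, keep $f$. For each tree containing $e$, let $U$ be the set of nodes whose tree path uses $e$. The other tree paths are still shortest. Reattach $U$ by running Dijkstra's algorithm on $U$, initialized from the rest of the tree, in time $O(\log m\sum_{v\in U}\deg(v))$. Nodes that cannot be reattached leave the tree. The deletion is major exactly when a node of $W$ leaves a tree, and in that case we rebuild.

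The flow held before a major deletion is the one that the monitor supplies.

Each deletion of the first kind hits $(s,s)$. By Lemma 5, the expected number of rebuilds is $O(n\log m+|W|)$. Together with the flow repairs, they cost $O(nm\log^2m)$.

Now consider a deletion of the second kind, and a node $v\in U$ in the tree from a root $r$. The flow has not changed since the last rebuild, when $r$ and $v$ were in one strongly connected component of $R^0(f)$. Every path from $r$ to $v$ stays in that component. So the tree path is shortest in the whole of $R^0(f)$. By Lemma 1, sending a unit along it gives an $(r,v)$-flow of $Z$ of maximum weight, and this flow uses $e$. Thus the deletion hits $(r,v)$. In a tree towards $r$, it hits $(v,r)$.

Let $\rho(v)$ be the set of nodes that are the root of the block of $v$ at some time in the phase. List the nodes of $W$ in the initial block of $v$, starting with those that stay longest in a block with $v$. The $j$th node can be in $\rho(v)$ only if it precedes the first $j-1$ in the random order. Hence $E|\rho(v)|\le\sum_{j\le|W|}1/j=O(\log m)$.

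The set $\rho(v)$ depends only on the order, and the hits depend only on the weights. So the expected time of all tree repairs is at most
$$O(\log m)\sum_v\deg(v)\sum_{r\in W}\Pr(r\in\rho(v))\cdot O(n\log m)=O(nm\log^3m).\qquad\odot$$

With either monitor, a minor deletion is handled by Lemma 4. At a major deletion, we apply Lemma 2 to the supplied flow. This gives the new value of $opt$, which decides consistency, and a new optimal flow. From this flow we recompute the blocks, the frozen values and the counters of Lemma 4 in time $O(m)$. We obtain:

**Corollary 1** *Given an initial optimal flow and potential, $opt$, $\pi$, the blocks and the links can be maintained down a branch in deterministic time $(g+1)k\,m^{1+o(1)}$. Under the assumption of Section 4.3, they can be maintained in expected time $O((g+1)nm\log^3m)$.*

## 5. Arc consistency down a branch

We begin with a simple algorithm, which applies Theorem 1 to each value separately.

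**Property 1** *Whatever the slack, arc consistency can be maintained down a branch with $Q$ decreases of $H$ in deterministic time $(m+Q)m^{1+o(1)}$.*

**proof:** Let $H_0$ be the initial bound. For each value $(y,a)$, take the value network with $D(y)=\{a\}$. Add two new nodes, with supplies $1$ and $-1$, joined by an arc of capacity 1 and cost $H_0-H$. As long as $(y,a)$ has not been deleted, it is consistent exactly when this network has a flow of cost at most $H_0$. Every event is an arc deletion or a cost increase. Apply Theorem 1(b) to each of these networks, of which there are at most $m$. ⊙

To do better, we must share work between the values. Define the truncated distances
$$\lambda(p,q)=\min(\delta(p,q),\,g+1).$$
Régin's criterion can be stated with $\lambda$ and without mentioning a flow.

**Proposition 3** *Suppose $opt\le H$. A value $(y,a)$ is inconsistent if and only if*
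$$\lambda(y,a)+c^\pi_{ay}>H-opt.$$

**proof:** Let $f$ be optimal. If $f_{ay}=1$, the value is consistent. The residual arc $(y,a)$ gives $\delta(y,a)\le-c^\pi_{ay}$, so the inequality fails.

If $f_{ay}=0$, the cheapest flow using $(a,y)$ costs $opt+\delta(y,a)+c^\pi_{ay}$ (see [13, Proposition 4 and Corollary 2]). Here $c^\pi_{ay}\ge0$ and $H-opt\le g$. So truncating $\delta$ at $g+1$ does not change the test. ⊙

The truncated distances are not monotone along the branch, but they move little.

**Lemma 6** *For any nodes $p,q$, the increases of $\lambda(p,q)$ within phases sum to at most $3g+1$ over the branch.*

**proof:** Within a phase, $\lambda(p,q)$ does not decrease. Suppose that a new phase starts because $opt$ grows by $\eta$. Then $\Phi(p,q)$ does not decrease, and $\pi(p)-\pi(q)$ decreases by at most $\eta$ (Lemma 2). So $\lambda(p,q)$ decreases by at most $2\eta$. These numbers $\eta$ sum to at most $g$, and $\lambda(p,q)$ stays in $[0,g+1]$. ⊙

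We maintain $\lambda$ by the label-raising method of Even and Shiloach [9], applied to the blocks. The contraction has two effects. It hides the arcs whose direction may change, and it removes the cycles of cost zero, on which that method fails. Components that split are used in a similar way for reachability in [14].

**Proposition 4** *Fix a node $r$. Given the information of Corollary 1, all the numbers $\lambda(r,v)$ can be maintained down the branch in time $O((g+1)m\log m)$. The same holds for the numbers $\lambda(v,r)$.*

**proof:** The second claim follows from the first by reversing the residual arcs.

Each block $K$ has a label $L(K)\in\{0,\dots,g+1\}$, and $L(v)$ denotes the label of the block of $v$. A link $(i,j)$ **supports** the block of $j$ if $L(j)=L(i)+c^\pi_{ij}$. Each block counts its supporting links. At the start of a phase, Dijkstra's algorithm sets $L=\lambda(r,\cdot)$.

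After a deletion within the phase, remove the link of the deleted arc, if it has one. Let the parts of each split block inherit its label, and add the new links. Then, while some block $K$ not containing $r$ has $L(K)\le g$ and no support, increase $L(K)$ by one. Such blocks are kept in a queue.

*Correctness.* We have $L(r)=0$ throughout, and every link satisfies
$$L(j)\le L(i)+c^\pi_{ij}.$$
Indeed, a new link joins two nodes of equal label and has nonnegative reduced cost. A label is raised only when all entering links satisfy the inequality strictly, hence by at least one. Residual arcs inside a block satisfy the inequality too. Summing along a shortest path gives $L(v)\le\lambda(r,v)$.

When the loop stops, take $v$ with $L(v)\le g$ and follow supporting links backwards from its block. The labels do not increase along this walk. No block is repeated, since a repetition would give a cycle of links of reduced cost 0, contrary to Lemma 3. So the walk reaches the block of $r$. Joining its links by paths of reduced cost 0 inside the blocks gives $\delta(r,v)\le L(v)$. If instead $L(v)=g+1$, then $\lambda(r,v)\le L(v)$ by definition. Hence $L=\lambda(r,\cdot)$.

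*Time.* Raising $L(K)$ and updating the counters takes time $O(\sum_{v\in K}\deg(v))$. By Lemma 6, this is $O((g+1)m)$ in total.

When a block splits, a part with the most nodes keeps its record. We scan the arcs at the nodes of the other parts. This finds all new links, and all old links that must move to another counter. A node is scanned only when the size of its block is at least halved, so splits cost $O(m\log m)$ per phase. The initialization has the same cost. Removing a link takes constant time. ⊙

Every assignment arc has an end in $W$. So Proposition 3 needs only $\lambda(r,\cdot)$ for $r\in W$ if $W=X\cup\{s\}$, and only $\lambda(\cdot,r)$ for $r\in W$ if $W=V$. Algorithm 1 gathers the steps.

```
DELETE(e)
  ask the monitor whether the deletion of e is major
  if it is minor then update the blocks by Lemma 4
  else
     update the flow, opt and π by Lemma 2
     if there is no flow or opt > H then fail
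     recompute the blocks and the frozen values
     if opt has grown then
        start a new phase: initialize the monitor and the labels
        test every value by Proposition 3 and return
     restart the monitor (a rebuild, in the randomized version)
  for each r in W do
     update the links and the support counters for r
     while a block K not containing r has L(K) ≤ g and no support do
        L(K) ← L(K) + 1 and update the counters
        test the assignment arcs between r and K by Proposition 3

DECREASE(H')
  H ← H'
  if opt > H then fail else test every value by Proposition 3
```

*Algorithm 1.* Maintaining arc consistency for a costgcc.

**Theorem 2** *Let $C$ be a consistent costgcc with slack $g$, whose costs and bound are integers of absolute value $m^{O(1)}$. Arc consistency for $C$ can be achieved, and then maintained down any branch:*

*(i) deterministically, in total time $(g+1)\min(n,d)\,m^{1+o(1)}$;*

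*(ii) by a randomized algorithm that is always correct and does not use Theorem 1, in expected total time $O((g+1)\,nm\log^3m)$, provided the events are chosen from the domains without access to its random bits.*

**proof:** In case (i), compute an initial optimal flow by Theorem 1(a), and an optimal potential by the Bellman–Ford algorithm. The latter takes time $O(km)$, because a simple path has at most $2|W|$ arcs. In case (ii), compute both by successive shortest paths in time $O(nm\log m)$.

Then start the first phase, test every value, and run Algorithm 1. A value is tested again whenever a quantity in Proposition 3 changes. So exactly the inconsistent values are removed.

Corollary 1 bounds the time spent on the blocks. By Proposition 4, the labels for all $r\in W$ cost $O((g+1)km\log m)$. The tests made when a label is raised are part of the scan of that block. There are $O(g+1)$ rounds that test every value, and each takes time $O(m)$. ⊙

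## 6. Discussion

### 6.1. A single call

For an isolated call, a standard contraction makes the recent shortest path algorithms applicable. After the breakthrough of [2], it was shown in [3, Theorem 1.1] that all distances in a digraph with $\nu$ nodes and no negative cycle can be computed deterministically in time $O(\nu^{2.994})$.

**Property 2** *Given an optimal flow $f$ of a consistent costgcc, with $\Delta$ the set of values it uses, arc consistency can be achieved in time $O(m+|\Delta|^{2.994})$.*

**proof:** Discard the values with $u_a=0$. Let $b(y)$ be the value of $y$ in $f$. Put $\bar a=a$ for $a\in\Delta$, and $\bar a=s$ for the other values. In $R(f)$, the only arc leaving a variable $y$ is $(y,b(y))$, and the only arc entering a value $a\notin\Delta$ is $(s,a)$, of cost 0.

Build a graph $\Gamma$ on $\Delta\cup\{s\}$. Keep the residual arcs between $s$ and $\Delta$. For each unused assignment arc $(a,y)$, add an arc $(\bar a,b(y))$ of cost $c_{ay}-c_{b(y)y}$, retaining only the cheapest of parallel arcs. The distance from $b(y)$ to $a$ in $R(f)$ equals the distance from $b(y)$ to $\bar a$ in $\Gamma$. By [13, Corollary 3], an unused value $(y,a)$ is inconsistent exactly when this distance exceeds $H-opt-c_{ay}+c_{b(y)y}$. Apply [3] to $\Gamma$. ⊙

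### 6.2. The dependence on the slack

The **combinatorial clique hypothesis** states that, for fixed $j\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $j$-clique in a graph with $\nu$ vertices in time $O(\nu^{j-\varepsilon})$. The word "combinatorial" is informal and excludes fast matrix multiplication, so we state our result as a reduction.

The encoding of cliques by cycles is due to Lincoln, Vassilevska Williams and Williams [11]. Costs that grow from stage to stage are a usual device in lower bounds for shortest paths under deletions; see [15].

**Theorem 3** *Fix an integer $t\ge1$, $\alpha\in[0,1]$ and $\varepsilon>0$. Consider weighted alldiff constraints with $n$ variables, $n$ values, $m=O(n^{1+1/t})$ and $g=O(n^{\alpha/t})$. Suppose that arc consistency can be maintained for them under deletions in total time $O(n^{2+(1+\alpha)/t-\varepsilon})$. Then a combinatorial reduction detects a $(2t+2)$-clique in a graph with $\nu$ vertices in time $O(\nu^{2t+2-\min(t\varepsilon,1)})$.*

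**proof:** Let $G$ be the graph, and put $\ell=2t+1$. Split the vertices into $O(\nu^{1-\alpha})$ groups of size at most $\lceil\nu^\alpha\rceil$. For each group $\{v_1,\dots,v_h\}$, one branch will decide whether some $v_i$ lies in a $(2t+2)$-clique.

Identify the $t$-tuples of vertices with the integers modulo $\nu^t$, and put $H=(4\ell-1)h$. Build a digraph with nodes $A_j(\tau)$, $B_j(\tau)$ and $C_j(\tau)$, for each tuple $\tau$ and each $j$ modulo $\ell$. It has two kinds of arcs.

- For $1\le i\le h$, the arcs of **stage** $i$ are $A_j(\tau)\to B_j(\tau+i)$ and $B_j(\tau+i)\to C_j(\tau)$, for all $j$ and all $\tau$ whose vertices are adjacent to $v_i$. They cost $i$, except for the **query arcs** $A_0(\tau)\to B_0(\tau+i)$, which cost $H-(2\ell-1)i$.
- There is an arc $C_j(x_1,\dots,x_t)\to A_{j+1}(x_2,\dots,x_{t+1})$ of cost 0 whenever $x_1,\dots,x_{t+1}$ are pairwise adjacent.

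Since $h\le\nu^t$, there are no parallel arcs. Take one variable and one value for each node. The domain of the variable $p$ consists of $p$ itself, at cost 0, and of its successors, at the costs of the arcs. The assignments satisfying alldiff correspond to sets of disjoint cycles. Hence $opt=0$ and $g=H$, and an arc is consistent exactly when it lies on a cycle of cost at most $H$. We have $n=3\ell\nu^t$, $m=O(\nu^{t+1})$ and $g=O(\nu^\alpha)$.

For $i=1,\dots,h$ in turn, check whether a query arc of stage $i$ is still in a domain, and then delete the remaining arcs of stage $i$. We claim that the check succeeds exactly when $v_i$ lies in a $(2t+2)$-clique.

Consider a cycle of cost at most $H$ through such a query arc. Every query arc costs more than $H/2$, so the cycle contains only one, and goes round the layers once. It has $2\ell-1$ other stage arcs, whose costs sum to at most $(2\ell-1)i$. The earlier stages are gone, so all these arcs belong to stage $i$.

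The cycle therefore goes from $A_j(\tau_j)$ to $C_j(\tau_j)$ for each $j$. The tuples $\tau_j$ are the consecutive windows of a cyclic sequence of $\ell$ vertices, all adjacent to $v_i$. Any two positions of this sequence are at cyclic distance at most $t$, so their vertices are adjacent. Together with $v_i$, they form a $(2t+2)$-clique. Conversely, such a clique gives a cycle of cost exactly $H$ whose stage arcs all belong to stage $i$.

The total time is $O(\nu^{1-\alpha}(\nu^{2t+1+\alpha-t\varepsilon}+\nu^{t+1}))$, which is within the stated bound. ⊙

For these parameters, Theorem 2 gives the exponent $2+(1+\alpha)/t$. For $\alpha=1$, so does Property 1. Under the hypothesis, the bound $\min(gnm,\,m^2)$ is thus the best possible for combinatorial algorithms, up to subpolynomial factors, for $g\ge1$ at the densities $m=n^{1+1/t}$. We make no such claim for $g=0$, or when $n$ and $d$ are very different.

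### 6.3. Regrets and backtracking

By the proof of Proposition 3, the cheapest solution containing a consistent value $(y,a)$ costs
$$opt+\max(0,\ \lambda(y,a)+c^\pi_{ay}).$$
So the labels give this cost in constant time at every point of the branch. These are the quantities needed by the exact regret heuristic of [13].

Our bounds are amortized over a branch, and a single event may be expensive. If all changes are recorded and undone on backtracking, a search tree costs at most the bound of Theorem 2 times its number of leaves.

## 7. Conclusion

For polynomially bounded integer costs, arc consistency for a costgcc can be maintained down a whole branch within the time bound of $g+1$ runs of Régin's algorithm, up to a factor $m^{o(1)}$, where up to $m$ runs were needed before. A randomized version needs only shortest paths and strongly connected components. For the weighted alldiff, the dependence on the slack is conditionally optimal among combinatorial algorithms in the range covered by Theorem 3. We have not evaluated the algorithms experimentally. It remains open whether the factor $n$ in the elementary version can be replaced by $\min(n,d)$.
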